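# A short proof of a more general Pandora rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandora opens boxes with independent prizes, one at a time and at a cost, and her utility depends on all the prizes she finds. Olszewski and Weber showed that a generalized Pandora rule is optimal under three conditions: the utility is continuous, monotone, symmetric and submodular; the marginal value of a prize does not depend on the sizes of greater prizes; and the ordering of the reservation values does not depend on history.

We give a short proof. Two boxes are billed by one tariff, which depends on the prize revealed. Their order then makes no difference to the payoff, whatever they contain, and restoring the true costs shows which should go first. The proof needs only that the box to be opened keeps its place at the top of the ordering. We also give a short proof of the same authors' characterization of the utilities, within this class of continuous, monotone, symmetric and submodular ones, for which the rule is optimal for all costs, distributions and ways of breaking ties.

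## 1 Weitzman's problem and its generalization

### 1.1 Searching among boxes

There are $n$ boxes. Box $k$ costs $c_k\ge0$ to open and holds a prize $X_k\ge 0$ with known distribution $F_k$. The prizes are independent. Pandora chooses which box to open next, and when to stop, in the light of what she has seen. If she stops after opening the set $S$, her payoff is

$$u(X_k:k\in S)-\sum_{k\in S}c_k .$$

Weitzman [8] solved the case $u=\max$. Olszewski and Weber, in a talk [7] and a subsequent paper [5], asked how far his solution extends to other utilities.

We write $x$ for a finite list of prizes and $(x,t)$ for that list with $t$ appended. A *position* consists of the closed boxes and the prizes found in the others. Payoffs from a position exclude costs already paid.

### 1.2 Reservation values and the Pandora rule

The marginal value of a prize $t$, and the expected gain from opening box $k$ and then stopping, are

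$$\Delta(t\mid x)=u(x,t)-u(x),\qquad g_k(x)=E\,\Delta(X_k\mid x)-c_k .$$

The *reservation value* of box $k$ is

$$x_k^*(x)=\inf\{y\ge0: g_k(x,y)\le0\},\qquad \inf\varnothing=\infty .$$

**Pandora rule.** If some closed box has a positive reservation value, open one whose reservation value is greatest. Otherwise stop.

### 1.3 Assumptions

These are the assumptions of [7]. The first is in force throughout.

**Assumption 1.** We have $u(\varnothing)=0$ and $u(x,0)=u(x)$. The function $u$ is continuous, symmetric and nondecreasing. It is also submodular: the gain from raising one entry does not increase when another entry is raised.

**Assumption 2.** If $s\le t\le t'$, then $\Delta(s\mid x,t)=\Delta(s\mid x,t')$.

**ORD.** At every position, for all closed boxes $j$ and $k$,
$$x_k^*(x)\ge x_j^*(x)\iff x_k^*(\varnothing)\ge x_j^*(\varnothing).$$

We may suppose that every $Eu(X_k)$ is finite. Otherwise some $g_k$ is identically $+\infty$, so the rule is sure to open box $k$ and has infinite expected payoff. An optimal policy exists by backward induction.

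We use three immediate consequences of Assumption 1.

**(a)** Raising an entry of $x$, or appending one, cannot increase $\Delta(t\mid x)$ or $g_k(x)$. This is submodularity, since appending an entry amounts to raising a zero.

**(b)** The function $y\mapsto g_k(x,y)$ is nonincreasing. It is continuous by dominated convergence, since $0\le\Delta(X_k\mid x,y)\le u(X_k)$. Hence
$$g_k(x,y)>0\iff y<x_k^*(x).$$
In particular, $x_k^*(x)>0$ exactly when $g_k(x)>0$. If $0<x_k^*(x)<\infty$, then $g_k(x,x_k^*(x))=0$.

**(c)** If $g_k(x)\le0$ for all closed $k$, it is optimal to stop. Indeed, by (a), every further opening has nonpositive conditional expected gain.

### 1.4 Results and earlier proofs

Our subject is the theorem that Assumptions 1, 2 and ORD make the Pandora rule optimal. It is Theorem 2 of [7], Theorem 3 of the preprint of [5], and Theorem 2 below. Its proof, in Section 3, uses only (a)–(c) and a two-line identity. Sections 2 and 4 treat the utilities for which the rule is optimal for all costs and distributions. Section 3 does not depend on them.

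The proof in [7] is an interchange argument, as was Weitzman's. It tabulates the payoffs of two policies in four cases, cancels common terms, substitutes integrals for the two costs, and compares the remainders. It is displayed for two boxes and $u=\max$, with the general case left as an adaptation. (The preprint of [5] puts its proof in an appendix. Our comparison is with the argument of [7].) We take from [7] the induction and the choice of two policies with a common cutoff.

Replacing a cost by a fair charge is also a known idea. It goes back to Weber's prevailing charges [6] and underlies the capped-value proofs of Kleinberg, Waggoner and Weyl [4], Armstrong [1], and Choi, Dai and Kim [3]. Those proofs are already very short for $u=\max$, and we claim no gain in that case. They fix one cap per box in advance, whereas the reservation values in Theorem 2 can move with every prize found.

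Recently Choi [2] has proved Pandora rules by comparing the regrets from forcing a second inspection. He evaluates these regrets by an envelope theorem, an integration over costs and a change of variables.

The step we add is to bill *both* boxes by the *same* tariff, $\Delta(\,\cdot\mid x,z)$, before comparing the policies. Their payoffs then coincide outcome by outcome. No table of payoffs, regret integral, representation of $u$ or index theorem is needed.

## 2 Necessary conditions for optimality in every problem

The following is Conjecture 1 of [7], proved in [5] with ties at $\infty$ allowed. The two kinds of test problem below are adapted from [5]. Used directly, they make the preliminary lemmas of that proof unnecessary.

**Theorem 1.** *Let Assumption 1 hold. Suppose the Pandora rule is optimal for every $n$ and all $(c_k,F_k)$, however ties are broken, including ties at $\infty$. Then*

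$$u(x)=w(\max x)+\sum_k f(x_k),\tag{1}$$

*where $f$ and $w$ are nondecreasing, $f(0)=w(0)=0$, and $\max\varnothing=0$.*

*Proof.* Put $f(s)=\Delta(s\mid s)$. We claim that

$$\Delta(s\mid x)=f(s)\quad\text{whenever }\max x\ge s.\tag{2}$$

If not, (a) gives $\Delta(s\mid x)<f(s)$ for some such $x$ and $s$. Choose $c$ strictly between these numbers and different from $L=\lim_{y\to\infty}\Delta(s\mid y)$. Let box 1 have sure prize $s$ and cost $c$. Its initial reservation value $z$ exceeds $s$, by (b).

If $z=\infty$, add a free box for each entry of $x$, with that entry as its sure prize. The rule may start with box 1. It then earns at most $u(x,s)-c<u(x)$, while opening only the free boxes earns $u(x)$.

If $z<\infty$, then $L<c$, so $\Delta(s\mid t)<c$ for some $t$. Add a single box with sure prize $t$ and cost $c_2=\Delta(t\mid z)$. Its reservation value is at most $z$, so the rule may again start with box 1. But opening box 2 alone earns
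$$u(t)-c_2\ \ge\ u(t)-\Delta(t\mid s)=u(s)-\Delta(s\mid t)>u(s)-c,$$
which beats opening box 1 alone. It also beats opening both, since $\Delta(s\mid t)<c$. This proves (2).

Remove the entries of $x$ one at a time, leaving a greatest entry until last. Then (2) gives (1) with $w(t)=u(t)-f(t)$. Finally, for $s\le t$,
$$f(s)=\Delta(s\mid t)\le f(t),\qquad w(t)-w(s)=\Delta(t\mid s)-\Delta(t\mid t)\ge0. \qquad\square$$

## 3 A sufficient condition for Pandora rule optimality

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *Under ORD, the Pandora rule maximizes expected payoff, however ties are broken.*
2. *Suppose only that the boxes can be numbered so that, at every position, $x_j^*\ge x_k^*$ for all closed boxes $j<k$. Then the rule maximizes expected payoff if ties go to the lowest number.*

Part 1 is the theorem of Olszewski and Weber. Part 2 is useful because ORD, read literally, forbids two different reservation values from both falling to zero, as they can even when $u=\max$.

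### 3.1 A common tariff

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix $x$ and $z\ge0$, and put $h(t)=\Delta(t\mid x,z)$. Then, for all $0\le s\le z\le t$,*

$$u(x,s,t)-h(s)-h(t)=u(x,z)-h(z).$$

*Proof.* Assumption 2 gives $h(s)=\Delta(s\mid x,t)$ and $h(z)=\Delta(z\mid x,t)$. So both sides equal $u(x,t)+u(x,z)-u(x,z,t)$. $\square$

Thus, if Pandora pays $h$ for each prize, stopping at a prize of at least $z$ leaves her with a fixed amount. It does not matter how large that prize is, or whether she first found one below $z$.

### 3.2 The interchange

Say that a closed box *leads* at a position if its reservation value is greatest among the closed boxes, both there and at every later position at which it is still closed.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If box $i$ leads at a position with prizes $x$, and $z=x_i^*(x)>0$, then it is optimal to open box $i$.*

*Proof.* We use induction on the number of closed boxes. Opening $i$ beats stopping, since $g_i(x)>0$. So it suffices to compare $i$ with each other closed box $j$. Define a policy

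> $\pi_{ji}$: open $j$ and then $i$, but stop as soon as a prize of at least $z$ appears; if both prizes are below $z$, continue optimally.

Define $\pi_{ij}$ in the same way, with the same $z$ and the two boxes exchanged.

Among policies that start with $j$, the policy $\pi_{ji}$ is best. No closed box has reservation value above $z$, so by (a)–(c) it is right to stop after a prize of at least $z$. If $X_j<z$, then box $i$ still leads and has positive reservation value by (b), so by induction it is right to open it.

It remains to show that $\pi_{ij}$ is at least as good as $\pi_{ji}$. If $z=\infty$, both policies open both boxes and have the same value. So let $z<\infty$.

*Charge $h(X_i)$ and $h(X_j)$ for opening these two boxes, in place of $c_i$ and $c_j$.* The two policies now have the same payoff for every realization of the prizes. If $X_i$ and $X_j$ are both below $z$, they reach the same position and have paid the same charges. Otherwise each stops with one new prize $t\ge z$ and at most one other, $s<z$. Each then earns $u(x,z)-h(z)$, by Lemma 1, taking $s=0$ if there is no other prize.

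*Now restore the true costs.* For $k=i,j$, whether box $k$ is opened is independent of $X_k$, and $Eh(X_k)-c_k=g_k(x,z)$. So the expected payoff of either policy changes by

$$g_i(x,z)\,P(i\text{ is opened})+g_j(x,z)\,P(j\text{ is opened}).$$

By (b), $g_i(x,z)=0$ and $g_j(x,z)\le0$. The policy $\pi_{ji}$ always opens $j$, while $\pi_{ij}$ does so only if $X_i<z$. Therefore

$$\operatorname{value}(\pi_{ij})-\operatorname{value}(\pi_{ji})=-g_j(x,z)\,P(X_i\ge z)\ \ge\ 0.\qquad\square$$

*Proof of Theorem 2.* Under ORD, every closed box of greatest reservation value leads. In part 2, the lowest-numbered closed box leads. So the rule's action is optimal at every position: by Proposition 1 when it opens a box, and by (c) when it stops. $\square$

## 4 Applications

### 4.1 Sufficient conditions for optimality in every problem

The converse of Theorem 1 is obtained in [5, 7] from the Gittins index theorem. It also follows at once from Proposition 1.

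**Theorem 3.** *Let $u$ satisfy Assumption 1 and have the form (1), with $f$ and $w$ as in Theorem 1. Then the Pandora rule is optimal for all $(c_k,F_k)$, however ties are broken.*

*Proof.* With $M=\max x$, we have
$$\Delta(t\mid x)=f(t)+\bigl(w(t)-w(M)\bigr)^+ .$$
So Assumption 2 holds, and $g_k(x)$ depends on $x$ only through $M$. Put $\sigma_k=x_k^*(\varnothing)$. By (b), $x_k^*(x)$ equals $\sigma_k$ if $\sigma_k>M$, and is $0$ otherwise. Any box that the rule opens therefore has the greatest $\sigma_k$ among the closed boxes, and so leads. Apply Proposition 1 and (c). $\square$

Weitzman's rule for the undiscounted problem is the case $f=0$, $w(t)=t$.

### 4.2 Concave utility of the number of prizes

This example is from [5, 7]. Box $k$ contains $1$ with probability $p_k>0$, and otherwise $0$. Finding $m$ prizes is worth $\psi(m)$, where $\psi$ is concave and nondecreasing and $\psi(0)=0$.

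Let $N_y(x)$ count the entries of $x$ that exceed $y$. Extend the utility to all lists by
$$u(x)=\int_0^\infty\psi(N_y(x))\,dy .$$
Then
$$\Delta(t\mid x)=\int_0^t\bigl[\psi(N_y(x)+1)-\psi(N_y(x))\bigr]\,dy,$$
from which Assumptions 1 and 2 follow. Since
$$g_k(x)=p_k\bigl[\Delta(1\mid x)-c_k/p_k\bigr],$$
part 2 of Theorem 2 applies with the boxes numbered in increasing order of $c_k/p_k$. It is optimal to open them in that order, and to stop before box $k$ if the number $m$ of prizes found satisfies $\psi(m+1)-\psi(m)\le c_k/p_k$.

## 5 Conclusions

Each hypothesis of Theorem 2 has a distinct role. Assumption 1 justifies the stopping decisions. Assumption 2 makes the order of two boxes irrelevant under the common tariff. The ordering condition tells us what to do after a box has been opened out of turn. The tariff is fair for the leading box and undercharges its rival, so with the true costs it is the rival that should be left until later.

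The convention on ties in Theorem 1 cannot be dropped. Let $u$ be the sum of the two greatest prizes. This satisfies Assumptions 1 and 2 but is not of the form (1). Put $\sigma_k=\inf\{y\ge0:E(X_k-y)^+\le c_k\}$. Then $g_k(x)>0$ exactly when the second greatest entry of $x$, taken as $0$ if there is none, is below $\sigma_k$. So part 2 of Theorem 2 applies for all costs and distributions, with the boxes numbered in decreasing order of $\sigma_k$. This recovers a known rule (see [2, Section 2.2]). We have not addressed the question, raised in [7], of what is necessary when all reservation values are required to be finite.
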